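# Sparse symmetric quadratic model updating with a prescribed unmeasured spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Quadratic Finite Element Model Updating Problem (QFEMUP) asks for real symmetric damping and stiffness matrices, with a given sparsity pattern, that reproduce $p$ measured eigenpairs and create no spurious modes. We give conditions under which all the $2n-p$ unmeasured eigenvalues can be prescribed as well, subject only to conjugate symmetry. Each element must have more than $p$ degrees of freedom, and each element after the first must share at least $(p+1)/3$ of them with its predecessors. The positive definite mass matrix must be diagonal or, on tree-like meshes, have the pattern of the mesh. The result then holds for all distinct measured eigenvalues and almost all measured eigenvectors, however far they are from the original model. In particular, every unmeasured eigenvalue can be left unchanged. The bound on $p$ is sharp for band patterns and for standard rectangular meshes. For half-bandwidth $b$, the threshold is $p\le b$. The updated damping may be indefinite, and we show that this cannot be avoided in general. For almost every model and nearby measurements, however, the update can be taken small.

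**Keywords:** Quadratic matrix model updating, inverse quadratic eigenvalue problem, sparsity, spurious modes, pole placement.

## 1 Introduction

The Quadratic Finite Element Model Updating Problem (QFEMUP) starts from a model of a vibrating structure,

$$M\ddot x+D\dot x+Kx=0, \tag{1}$$

whose mass, damping, and stiffness matrices are real, symmetric, sparse, and of order $n$, with $M$ positive definite. Resonance and stability are governed by the $2n$ eigenvalues of the pencil $Q(t)=t^2M+tD+K$. A vibration test supplies a few eigenpairs $(\lambda_i,x_i)$, $i=1,\dots,p$, and one seeks a pencil

$$\tilde Q(t)=t^2M+t\tilde D+\tilde K \tag{2}$$

that has these eigenpairs and retains symmetry and sparsity. These requirements are linear in $(\tilde D,\tilde K)$. The difficulty lies with the other $2n-p$ eigenvalues, which may become unstable or enter the frequency range of interest as *spurious modes*; see [9].

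The classical remedy is the no spill-over constraint, which freezes all unmeasured eigenpairs; see, e.g., [2, 5]. The resulting corrections are in general dense, and the measured eigenvectors cannot be chosen freely. Andretta, Birgin, and Raydan [1] proposed instead to keep the sparsity pattern and to constrain only the location of the unmeasured eigenvalues. Their method adds Rayleigh quotient cuts to a nonlinear program, and it terminates finitely provided that its subproblems can be solved. This leaves open a prior question: when does a sparse symmetric update without spurious modes exist, and where can its unmeasured eigenvalues be put?

Earlier existence results cover parts of these requirements. Dense symmetric pencils with partially prescribed eigenpairs are constructed in [4, 13], and complete spectral data are treated in [14]. Sparse pencils with prescribed eigenpairs are studied in [3, 7, 19], without assigning the remaining spectrum. Monfared and Lancaster [15] prescribe the pattern and $2n$ distinct real eigenvalues, but no eigenvectors. Feedback methods such as [6] assign eigenpairs and retain the other eigenvalues, at the expense of symmetry. Symmetry is a serious restriction here: pole placement by symmetric output feedback is not generically solvable over the reals [12].

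In this work we prescribe the pattern, the mass matrix, the measured eigenpairs, and the entire remaining spectrum at once. Theorem 3.1 shows that this is possible for almost all measured eigenvectors when $p$ is smaller than the element size, under the overlap and mass assumptions (A1) and (A2) of Section 2. The data need not be close to the original model. To our knowledge, no global result of this kind was available for sparse symmetric pencils.

The construction starts from a pencil of the form $R(t)^TR(t)$, a classical factorization [10]. Such a pencil can be made sparse and can reproduce the data, but all its eigenvalues have even multiplicity. We insert into $R$ a large rank-one term that does not change its determinant. In the limit, the characteristic polynomial becomes an *affine* function of a suitably scaled sparse symmetric perturbation, and the main task is to prove that this function is onto. Obtaining global assignment from one degenerate point is an idea familiar from Wang's dependent compensators [18] and from the nilpotent-Jacobian method [8].

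Section 2 formulates the problem and the assumptions. Section 3 describes the construction, proves the main theorem, and derives a local version with small updates. Section 4 establishes the limits of the result and applies it to some examples. Section 5 contains final remarks.

## 2 Mathematical formulation

Let $E_0,\dots,E_q$ be subsets, called *elements*, that cover $\{1,\dots,n\}$. Let $\mathcal S$ be the space of real symmetric matrices whose $(v,w)$ entry vanishes unless some element contains both $v$ and $w$. Two distinct indices in a common element are *neighbors*. As in [1], the entries allowed by the pattern are free variables and may be zero. We use the same pattern for damping and stiffness.

Throughout, $\lambda_1,\dots,\lambda_p$ are distinct and closed under conjugation, and

$$\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p),\qquad f(t)=\prod_{i=1}^p(t-\lambda_i).$$

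The matrices $X=(x_1,\dots,x_p)\in\mathbb C^{n\times p}$ such that $x_l=\bar x_i$ whenever $\lambda_l=\bar\lambda_i$ form a real vector space $\mathcal X$ of dimension $np$. "Almost every" means outside the zero set of a nonzero polynomial. We write $X[C]$ for the rows of $X$ indexed by $C$, and similarly for vectors.

An *update* for $X\in\mathcal X$ is a pair $(\tilde D,\tilde K)\in\mathcal S^2$ such that

$$MX\Lambda^2+\tilde DX\Lambda+\tilde KX=0. \tag{3}$$

If the columns of $X$ are nonzero, then

$$\det\tilde Q(t)=(\det M)\,f(t)\,\chi(t), \tag{4}$$

where $\chi$ is real and monic of degree $2n-p$. We call $\chi$ the *residual polynomial*. Its roots are the unmeasured eigenvalues. We say that $X$ is *assignable* if its columns are nonzero and every real monic polynomial of degree $2n-p$ is the residual polynomial of some update.

Our assumptions are the following.

**(A1)** Every element has at least $p+1$ indices, and for $l\ge1$ the overlap $E_l\cap(E_0\cup\dots\cup E_{l-1})$ has at least $(p+1)/3$ indices.

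**(A2)** $M\in\mathcal S$ is positive definite, and either $M$ is diagonal or the mesh is *tree-like*, meaning that each overlap lies in a single earlier element.

We first split the indices into blocks $V_0,\dots,V_m$. Let $V_0$ consist of $p+1$ indices of $E_0$, and make each other index of $E_0$ a block by itself. Then go through the remaining elements in order. If an element has an overlap of size $k\le p$, form one block from $p+1-k$ of its new indices. In every case, make each remaining new index a block by itself. Renumber the indices so that the blocks are consecutive.

For $j\ge1$, choose a set $O_j$ of $p+1-|V_j|$ indices from earlier blocks, inside the element that introduces $V_j$. Put $C_j=O_j\cup V_j$ and $C_0=V_0$. By (A1),

$$|C_j|=p+1,\qquad 1\le |V_j|\le2|O_j|\qquad (j\ge1). \tag{5}$$

Next, write $M=L^TL$ with $L$ real and lower triangular. By (A2), *the row $L_v$ is supported in the element that introduces $v$.* This is clear for diagonal $M$. For tree-like meshes it is the usual absence of fill [17], which can be seen as follows. If $w<v$ are neighbors, the first element containing both must be the one that introduces $v$. Otherwise both would lie in its overlap, and hence in an earlier element. So all earlier neighbors of $v$ lie in the element that introduces $v$, and Cholesky elimination in the order $n,n-1,\dots,1$ stays within the pattern.

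## 3 Factored pencils and algorithmic framework

In this section, (A1) and (A2) are in force. We begin with a first-order pencil that has the measured eigenpairs. For the moment, $X$ may be any complex matrix such that every $X[C_j]$ has rank $p$.

For $v\in V_j$ with $j\ge1$, choose a row vector $Z_v$ supported on $C_j$ such that

$$Z_vX=L_vX\Lambda. \tag{6}$$

The solutions form an affine line. Let $Z$ denote the collection of these rows, and put $R_v(t)=tL_v-Z_v$. Then $R_v(\lambda_i)x_i=0$ for all $i$. The rows $R_v$ with $v\in V_j$ involve only $V_0,\dots,V_j$. Let $d_j(t)$ be the determinant of their $V_j\times V_j$ block, normalized to be monic. It has degree $|V_j|$, so $d=d_1\cdots d_m$ has degree $n-p-1$.

Define a vector $u(t)$ of rational functions by

$$u(t)[V_0]=\sum_{i=1}^p\frac{f(t)}{(t-\lambda_i)f'(\lambda_i)}\,x_i[V_0],\qquad R_v(t)u(t)=0\quad(v\notin V_0). \tag{7}$$

Forward substitution through the blocks gives three facts:

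- $u(t)=O(t^{p-1})$ as $t\to\infty$;
- on $V_0\cup\dots\cup V_j$, the vector $d_1\cdots d_j\,u$ is polynomial;
- on the same set, $u(\lambda_i)=x_i$, provided that $d_1\cdots d_j$ does not vanish at $\lambda_i$.

Let $W_j$ be the space of complex symmetric pencils $B(t)=tB_1+B_0$ that are supported on $C_j\times C_j$ and satisfy $B(\lambda_i)x_i=0$ for all $i$. The next lemma shows that its dimension does not depend on $X$.

**Lemma 3.1** *Let $y_1,\dots,y_l\in\mathbb C^k$ be linearly independent, and let $\nu_1,\dots,\nu_l$ be distinct. Then $B\mapsto(B(\nu_i)y_i)_{i\le l}$ maps the complex symmetric $k\times k$ pencils $tB_1+B_0$ onto $(\mathbb C^k)^l$.*

**Proof.** After a congruence, the $y_i$ are coordinate vectors. Each entry of $B$, together with its symmetric partner, is then prescribed at no more than two distinct points. $\square$

We call $(X,Z)$ *admissible* if, for each $j=1,\dots,m$,

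(a) $d_j$ is coprime to $fd_1\cdots d_{j-1}$;

(b) the map $B\mapsto(d_1\cdots d_j)^2\,u^TBu \bmod d_j^2$ takes $W_j$ onto $\mathbb C[t]/(d_j^2)$.

Condition (b) will allow perturbations inside one element to split the double eigenvalues created there.

**Lemma 3.2** *For almost every $X\in\mathcal X$, there is a real $Z$ such that $(X,Z)$ is admissible.*

**Proof.** We first work over $\mathbb C$. Let $\mathcal P_j$ be the set of choices of the rows of $X$ and $Z$ up to the block $V_j$, subject to (6) and to $\operatorname{rank}X[C_l]=p$ for $l\le j$. It is a bundle of affine spaces over a nonempty Zariski open subset of a vector space, and hence it is irreducible. By Lemma 3.1, the spaces $W_l$, $l\le j$, form vector bundles over it. Therefore the set $\mathcal U_j\subset\mathcal P_j$ on which (a) and (b) hold up to the index $j$ is Zariski open. We prove by induction that it is nonempty, starting from $\mathcal U_0=\mathcal P_0$.

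Write $V_j=\{v_1,\dots,v_r\}$, $k=|O_j|$, and $y_i=x_i[O_j]$. By (5), $p-r=k-1$ and $r\le2k$.

*Choice of the earlier rows.* Let $W'$ be the space of complex symmetric linear pencils on $O_j$ with $B(\lambda_i)y_i=0$ for $i>r$. We claim that, for generic $y_1,\dots,y_p$,

(i) any $k$ of the $y_i$ are linearly independent;

(ii) the functionals $B\mapsto y_s^TB(\lambda_s)y_s$, $s=1,\dots,r$, are linearly independent on $W'$.

Only (ii) needs proof, and by openness one example suffices. Fix independent vectors $y_{r+1},\dots,y_p$. Lemma 3.1 gives $\dim W'=k(k+1)-k(k-1)=2k$. Let $A_s$ be the set of functionals $B\mapsto y^TB(\lambda_s)y$ on $W'$, where $y$ ranges over $\mathbb C^k$.

Each $A_s$ contains a nonzero functional, because $W'$ contains the constant pencil $ww^T$ for some $w\neq0$ with $w^Ty_i=0$, $i>r$. Any two of the sets $A_s$ span the dual of $W'$, because a linear pencil that vanishes at two points is zero. Rado's theorem [16] states that finitely many subsets of a finite-dimensional space have linearly independent representatives if any $l$ of them together span dimension at least $l$. Since $r\le2k$, the claim follows.

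By irreducibility, we can fix a point of $\mathcal U_{j-1}$ that satisfies (i) and (ii). Let $\hat u$ be the part of $u$ on the earlier blocks. It has no pole at any $\lambda_i$.

*Choice of the new rows.* Split the rows of $L$ in $V_j$ as $(L',L'')$, where $L'$ acts on the earlier blocks and $L''$ on $V_j$. Let $H_s$ be the $s$th row of $(L'')^{-1}L'$. For a row vector $z_s$ supported on $O_j$, put

$$\varphi_s(t)=(z_s-tH_s)\,\hat u(t).$$

By (i), we can choose $z_s$ to satisfy the $k$ linear equations

$$\varphi_s(\lambda_s)=1,\qquad \varphi_s(\lambda_i)=0\quad(i>r).$$

For small $\delta\ne0$, set

$$\mu_s=\lambda_s-\delta,\qquad x_i[v_s]=\frac{\varphi_s(\lambda_i)}{\lambda_i-\mu_s}.$$

Let the new block of $Z$ be $L''$ times the matrix with rows $z_s+\mu_se_{v_s}^T$, where $e_v$ is a coordinate vector. Then (6) holds, and

$$d_j(t)=\prod_{s=1}^r(t-\mu_s),\qquad u(t)[v_s]=\frac{\varphi_s(t)}{t-\mu_s}.$$

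Condition (a) holds for small $\delta\ne0$, since $d_1\cdots d_{j-1}$ does not vanish at any $\lambda_s$.

Scaling the columns of $X[C_j]$ does not change $W_j$. For $s\le r$, the vector $\delta\,x_s[C_j]$ is holomorphic in $\delta$ and equals $e_{v_s}$ at $\delta=0$. For $i>r$, the vector $x_i[C_j]$ equals $y_i$ on $O_j$ and vanishes on $V_j$. These $p$ limit vectors are independent. Hence $X[C_j]$ has rank $p$ for small $\delta\ne0$. Moreover, by Lemma 3.1, the spaces $W_j=W_j(\delta)$ extend to a holomorphic vector bundle across $\delta=0$, whose fiber $W_j(0)$ is defined by the limit vectors.

*Verification of* (b). For a holomorphic section $B$ of this bundle, put

$$F_s(t,\delta)=\frac{(t-\mu_s)^2\,u(t)^TB(t)u(t)}{t-\lambda_s}.$$

The numerator is holomorphic near $(\lambda_s,0)$. It vanishes on $t=\lambda_s$, because $u(\lambda_s)=x_s$ for $\delta\ne0$. Thus $F_s$ is holomorphic there, and the linear maps

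$$\ell_\delta:W_j(\delta)\to\mathbb C^{2r},\qquad B\mapsto\big(F_s(\mu_s,\delta),\ \partial_tF_s(\mu_s,\delta)\big)_{s\le r},$$

depend continuously on $\delta$. For $\delta\ne0$, the function $F_s$ differs from $(d_1\cdots d_j)^2u^TBu$ by a factor that is independent of $B$, holomorphic at $\mu_s$, and nonzero there. So (b) holds exactly when $\ell_\delta$ is onto. It suffices to prove that $\ell_0$ is onto.

At $\delta=0$ we have $F_s=(t-\lambda_s)u^TBu$. Hence $\ell_0$ records the residue and the constant Laurent coefficient of $u^TBu$ at each of $\lambda_1,\dots,\lambda_r$. The pencil $B=(t-\lambda_s)e_{v_s}e_{v_s}^T$ belongs to $W_j(0)$ and gives $u^TBu=\varphi_s^2/(t-\lambda_s)$. This function has residue $1$ at $\lambda_s$ and no pole at the other points. Thus the residues can be prescribed.

Also $W'\subset W_j(0)$. For $B\in W'$, the residues vanish and the constant coefficients are $y_s^TB(\lambda_s)y_s$. These can be prescribed by (ii). Therefore $\ell_0$ is onto, which completes the induction.

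*Real solutions.* The projection of $\mathcal U_m$ to $\mathbb C^{n\times p}$ is a nonempty Zariski open set. It contains almost every point of the real form $\mathcal X$. For such an $X$, the affine space of solutions $Z$ of (6) is invariant under conjugation. Its real points are therefore Zariski dense, and one of them is admissible. $\square$

From now on, $X\in\mathcal X$, $Z$ is real, and $(X,Z)$ is admissible. Then $u$ and $d$ have real coefficients. Let $W$ be the space of pencils $B=tB_1+B_0$ with $B_0,B_1\in\mathcal S$ and $B(\lambda_i)x_i=0$ for all $i$. For $B\in W$, the polynomial $d^2u^TBu$ vanishes at every $\lambda_i$. Hence

$$\Psi(B)=\frac{d^2\,u^TBu}{f} \tag{8}$$

is a polynomial. Its degree is at most $2(n-p-1)+(2p-1)-p=2n-p-3$.

**Lemma 3.3** *$\Psi$ maps $W$ onto the real polynomials of degree at most $2n-p-3$.*

**Proof.** We may complexify, and the complexification of $W$ contains every $W_j$. Since $\deg(fd^2)=2n-p-2$, condition (a) identifies the target with

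$$\mathbb C[t]/(f)\ \oplus\ \mathbb C[t]/(d_1^2)\ \oplus\dots\oplus\ \mathbb C[t]/(d_m^2).$$

If $B\in W_j$, then $(d_1\cdots d_j)^2u^TBu$ is already a polynomial. So $\Psi(B)$ vanishes modulo $d_l^2$ for $l>j$. For $j\ge1$, conditions (a) and (b) show that $\Psi(W_j)$ projects onto $\mathbb C[t]/(d_j^2)$.

For $j=0$, choose $w_i$ supported on $V_0$ with $w_i^Tx_i=1$ and $w_i^Tx_l=0$ for $l\ne i$. Then $B=(t-\lambda_i)w_iw_i^T$ belongs to $W_0$, and (7) gives

$$\Psi(B)=\frac{d^2f}{(t-\lambda_i)f'(\lambda_i)^2}.$$

These $p$ polynomials span $\mathbb C[t]/(f)$. The map is thus block triangular with surjective diagonal blocks. $\square$

We now supply the rows of $R$ in $V_0$. Let $L_{00}$ be the leading $V_0\times V_0$ block of $L$. Vectors indexed by $V_0$ are extended by zero when needed. Since $X[V_0]$ has size $(p+1)\times p$ and a conjugation-invariant range, there is a real vector $c\ne0$ on $V_0$ with $c^TX[V_0]=0$. Define a real matrix $T$ and real vectors $a,h$ on $V_0$ by

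$$TX[V_0]=X[V_0]\Lambda,\qquad Tc=0,\qquad a=L_{00}\sum_{i=1}^p\frac{x_i[V_0]}{f'(\lambda_i)},\qquad h=L_{00}^{-T}c.$$

Scale $c$ so that $h^Th=1$. Let the rows of $R$ in $V_0$ be $\big(L_{00}(tI-T),\,0\big)$. Since $c^TT=0$, the definitions give

$$\det R=(\det L)\,tfd,\qquad Ru=fa,\qquad h^TR=tc^T,\qquad c^Tu=0. \tag{9}$$

For $\varepsilon\ne0$ and $\theta=(\alpha,\beta,B)\in\mathbb R^2\times W$, set

$$R_\varepsilon=R-\varepsilon^{-1}ac^T,\qquad Q_{\varepsilon,\theta}=R_\varepsilon^TR_\varepsilon+(\alpha t+\beta)\,cc^T+\varepsilon^2B. \tag{10}$$

Every row of $R_\varepsilon$ is supported in one element, and $R_\varepsilon(\lambda_i)x_i=0$. The leading coefficient of $Q_{\varepsilon,\theta}$ is $L^TL=M$. Hence (10) always defines an update. Let $\chi_{\varepsilon,\theta}$ be its residual polynomial. The following procedure selects $\theta$.

**Algorithm 3.1.** Let $M$, $\Lambda$, and $X$ be given, together with a real monic polynomial $\chi$ of degree $2n-p$ and a parameter $\varepsilon>0$.

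**Step 1.** *Build the first-order pencil*

Choose a real $Z$ such that $(X,Z)$ is admissible, and compute $R$, $d$, $u$, $a$, and $c$.

**Step 2.** *Select the variables*

Choose a subspace $W_*\subset W$ that $\Psi$ maps bijectively onto its range. On $\mathbb R^2\times W_*$, define $J(\alpha,\beta,B)=(\alpha t+\beta)fd^2+\Psi(B)$.

**Step 3.** *Solve the linear problem*

Set $\theta_0=J^{-1}(\chi-t^2fd^2)$.

**Step 4.** *Correct and iterate*

For $\kappa=0,1,\dots$, set $\theta_{\kappa+1}=\theta_\kappa+J^{-1}(\chi-\chi_{\varepsilon,\theta_\kappa})$.

**Remark.** Every iterate is symmetric, has the required pattern, and reproduces the measurements exactly. The iteration acts only on the unmeasured spectrum. The target $\chi$ may have multiple roots, and it may share roots with $f$.

**Theorem 3.1** *Assume (A1) and (A2), and let $\lambda_1,\dots,\lambda_p$ be distinct and closed under conjugation. Then almost every $X\in\mathcal X$ is assignable. More precisely, for almost every $X$ and every real monic $\chi$ of degree $2n-p$, Algorithm 3.1 is well defined. For all sufficiently small $\varepsilon$, the pencils $Q_{\varepsilon,\theta_\kappa}$ converge to an update with residual polynomial $\chi$.*

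**Proof.** Step 1 is possible by Lemma 3.2. By Lemma 3.3, $J$ is a linear bijection onto the real polynomials of degree less than $2n-p$. So the algorithm is well defined.

By (9), $c^TR^{-1}a=c^Tu/f=0$. The rank-one update formulas then give

$$\det R_\varepsilon=\det R,\qquad c^TR_\varepsilon^{-1}=\frac{h^T}{t},\qquad P_\varepsilon:=\varepsilon R_\varepsilon^{-1}=\varepsilon R^{-1}+\frac{uh^T}{tf}.$$

Factoring $R_\varepsilon^T$ and $R_\varepsilon$ out of (10), we obtain

$$\frac{\det Q_{\varepsilon,\theta}}{\det M}=(tfd)^2\,\det\Big(I+\frac{\alpha t+\beta}{t^2}\,hh^T+P_\varepsilon^TBP_\varepsilon\Big). \tag{11}$$

For each fixed $t$ that is not a root of $tfd$, the right-hand side is a polynomial in $(\varepsilon,\theta)$. By interpolation in $t$, the same is true of the coefficients of the left-hand side. In particular, they extend to $\varepsilon=0$. There the matrix in (11) is the identity plus a multiple of $hh^T$, and (11) becomes

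$$(t^2+\alpha t+\beta)f^2d^2+d^2\,u^TBu. \tag{12}$$

Dividing by $f$, we conclude that

$$\chi_{\varepsilon,\theta}=t^2fd^2+J(\theta)+\varepsilon\rho(\varepsilon,\theta),$$

where $\rho$ has degree less than $2n-p$ in $t$ and depends polynomially on $(\varepsilon,\theta)$. Step 4 therefore reads

$$\theta_{\kappa+1}=\theta_0-\varepsilon J^{-1}\rho(\varepsilon,\theta_\kappa).$$

For small $\varepsilon$, this is a contraction of the closed unit ball about $\theta_0$ into itself. Its fixed point satisfies $\chi_{\varepsilon,\theta}=\chi$. $\square$

Two choices of $\chi$ are of special interest for an assignable $X$. First, let the roots of $\chi$ be the $2n-p$ eigenvalues of the original model that are not being replaced, assumed closed under conjugation. We obtain a sparse symmetric update with no spill-over of eigenvalues.

Second, let $\hat\lambda\ge\max_i\Re(\lambda_i)$, and put the roots of $\chi$ to the left of $\hat\lambda$ and outside any given bounded frequency range. This shows that the problem posed in [1], in which all eigenvalues must have real part at most $\hat\lambda$, is feasible once the bounds on the entries are large enough. Its feasible set is compact, so a nearest update exists.

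The updates (10) are large when $\varepsilon$ is small. Our next theorem shows that, for almost every model, small discrepancies require only small updates.

**Theorem 3.2** *Assume (A1) and (A2). For almost every $(D,K)\in\mathcal S^2$, the pencil $Q$ has simple eigenvalues, and each conjugation-closed set $(\Lambda^0,X^0)$ of $p$ of its eigenpairs has the following property. There are $C,\eta>0$ such that all conjugation-closed data $(\Lambda,X)$ at distance $\Delta<\eta$ from $(\Lambda^0,X^0)$ admit an update that keeps the other $2n-p$ eigenvalues of $Q$ and satisfies*

$$\|\tilde D-D\|_F+\|\tilde K-K\|_F\le C\Delta.$$

*In particular, positive definiteness of $D$ and $K$ is retained for small $\Delta$.*

**Proof.** Let $\mathcal O$ be the Zariski open set of complex pairs with the pattern of $\mathcal S$ whose pencil has simple eigenvalues. It is nonempty by Theorem 3.1. Let $\mathcal Y$ be its finite covering obtained by marking an ordered list of $p$ distinct eigenvalues.

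We first show that $\mathcal Y$ is connected. Assumption (A1) also holds with $p=1$. Apply the construction in that case, but let $B$ range over $W+\mathbb R\,w_1w_1^T$, with $w_1$ as in the proof of Lemma 3.3. Formulas (11) and (12) remain valid. The extra direction contributes $d^2$ to (12), which is not divisible by $f$. So (12) now ranges over all real monic polynomials of degree $2n$.

By the implicit function theorem, there is a pair with determinant $(\det M)t^{2n}$ at which $(D,K)\mapsto\det Q/\det M$ is a submersion. This map therefore has a holomorphic right inverse near $t^{2n}$. Loops of polynomials with simple roots near $t^{2n}$ realize every permutation of the roots. Hence $\mathcal Y$ is connected and, being smooth, irreducible.

Now consider the morphism $\Phi$ on $\mathcal Y$ that records the marked eigenvalues, their eigenvectors up to scale, and the residual polynomial. Theorem 3.1, applied to all real $\Lambda$ with distinct entries, shows that its image is Zariski dense. By generic smoothness, $\Phi$ is a submersion outside a proper algebraic subset of $\mathcal Y$. The projection of that subset to $\mathcal O$ has smaller dimension, so almost every real pair avoids it.

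At such a pair, mark a conjugation-closed set of eigenvalues. The corresponding local branch of $\Phi$ commutes with conjugation, up to the permutation that exchanges conjugate eigenpairs. Its restriction to real pairs is therefore a submersion into the conjugation-closed data with real residual polynomial. A smooth local right inverse, evaluated with the residual polynomial held fixed, gives the update and the estimate. $\square$

## 4 Sharpness and examples

In this section, $M$ is any real symmetric positive definite matrix, and (A1) and (A2) are not assumed unless stated. We first identify an obstruction to assignability.

**Theorem 4.1** *Let $p\le2n-2$ and $X\in\mathcal X$. Suppose that*

$$A\in\mathcal S,\quad A\succeq0,\quad AX=0\qquad\Longrightarrow\qquad A=0. \tag{13}$$

*Then $X$ is not assignable. If, in addition, no $\lambda_i$ is real, then the eigenvalues of all stable updates lie in one bounded set. Condition (13) holds*

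*(a) for almost every $X$, if every index has fewer than $p$ neighbors that precede it;*

*(b) on a nonempty open subset of $\mathcal X$, if the indices can be colored with $p$ colors so that neighbors have different colors.*

**Proof.** Suppose that $X$ is assignable. Take updates with residual polynomials $(t^2+\omega^2)t^{2n-p-2}$ and let $\omega\to\infty$. Their norms tend to infinity. After dividing by the norms, a subsequence converges to a nonzero pair $(D_*,K_*)\in\mathcal S^2$, and (3) gives

$$D_*X\Lambda+K_*X=0. \tag{14}$$

Fix $\sigma>\max_i|\lambda_i|$. These updates have no real eigenvalue $s$ with $|s|\ge\sigma$. Since $M\succ0$, it follows that $\tilde Q(s)\succ0$ for all such $s$. In the limit, $sD_*+K_*\succeq0$ for $|s|\ge\sigma$. This forces $D_*=0$ and $K_*\succeq0$. Then (13) and (14) give $K_*=0$, a contradiction.

For stable updates, $\tilde Q(s)\succ0$ for all $s>0$. An unbounded sequence of them would therefore yield a nonzero solution of (14) with $D_*,K_*\succeq0$. If $\lambda_i$ is not real, the equation $\lambda_ix_i^*D_*x_i+x_i^*K_*x_i=0$ makes both quadratic forms vanish. Hence $D_*X=K_*X=0$, contrary to (13). So the stable updates are bounded, and so are their eigenvalues.

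For (a), take $X$ such that every set of at most $p$ rows is independent. If $A\in\mathcal S$ and $AX=0$, the last row of $A$ has at most $p$ nonzero entries and must vanish. By symmetry, so does the last column. Continuing backwards gives $A=0$.

For (b), we use a coloring argument of the kind applied to matrix completion in [11]. Replacing conjugate columns by their real and imaginary parts identifies $X$ with a matrix $Y\in\mathbb R^{n\times p}$, and $AX=0$ if and only if $AY=0$. Let the columns of $Y_0$ be the indicator vectors of the color classes. Then $\operatorname{tr}(Y_0^TAY_0)=\operatorname{tr}A$ for $A\in\mathcal S$. Thus $AY_0\ne0$ on the compact set $\{A\in\mathcal S:A\succeq0,\ \operatorname{tr}A=1\}$, and the same holds for all $Y$ near $Y_0$. $\square$

Next we show that Theorem 3.1 must allow indefinite damping, even for dense matrices.

**Theorem 4.2** *Suppose that no $\lambda_i$ is real and that $X\in\mathcal X$ has rank $p$. Then there is $\omega<\infty$ such that every real symmetric solution of (3) with $\tilde D,\tilde K\succeq0$ has an unmeasured eigenvalue of modulus at most $\omega$.*

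**Proof.** Otherwise, there is a sequence of such solutions along which all unmeasured eigenvalues tend to infinity. Eventually zero is not an eigenvalue, so $\tilde K\succ0$. Put

$$A=\tilde K^{-1/2}\tilde D\tilde K^{-1/2},\qquad G=\tilde K^{-1/2}M\tilde K^{-1/2}.$$

The roots of $\det(\nu^2I+\nu A+G)$ are the reciprocals of the eigenvalues. Hence this polynomial converges to $\nu^{2n-p}\prod_i(\nu-1/\lambda_i)$.

Since $\lambda_i$ is a nonreal root of the real polynomial $x_i^*\tilde Q(t)x_i$, we have $x_i^*\tilde Kx_i=|\lambda_i|^2x_i^*Mx_i$. By the Cauchy–Schwarz inequality, $x^*\tilde Kx\le\gamma\,x^*Mx$ on the range of $X$, with one constant $\gamma$ for the whole sequence. By the Courant–Fischer theorem, $G$ has at least $p$ eigenvalues not smaller than $1/\gamma$. For $\nu>0$, it follows that

$$\det(\nu^2I+\nu A+G)\ge\det(\nu^2I+G)\ge\gamma^{-p}\nu^{2n-2p}.$$

The limit polynomial vanishes to order $2n-p>2n-2p$ at zero, which contradicts this bound. $\square$

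A pencil with all its eigenvalues in the open left half-plane has $\tilde K\succ0$. So, for the data of Theorem 4.2, a stable update that clears a sufficiently wide frequency range has indefinite damping. Imposing the Rayleigh quotient cuts of [1] for both roots and all vectors, with $\hat\lambda\le0$, forces $\tilde D\succeq0$ and thus excludes all such updates.

In the examples below, $1\le p\le 2n-2$.

### 4.1 Example 1.

Let $n=2$, $M=I$, $p=1$, and $x_1=(1,0)^T$, with a full pattern. Taking $B=\gamma(t-\lambda_1)e_1e_1^T$ in (10) gives

$$\chi_{\varepsilon,\theta}=(t-\lambda_1+\varepsilon^2\gamma)(t^2+\alpha t+\beta)+\gamma .$$

At $\varepsilon=0$, this is an affine parametrization of all monic cubics. For $\lambda_1=-1$, the values $\varepsilon=2$ and $(\alpha,\beta,\gamma)=(9/2,\,21/4,\,1/8)$ give

$$\tilde D=\frac12\begin{pmatrix}5&-1\\-1&9\end{pmatrix},\qquad \tilde K=\frac12\begin{pmatrix}3&-1\\-1&11\end{pmatrix},\qquad \det\tilde Q=(t+1)(t+2)^3 .$$

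### 4.2 Example 2.

Let $\mathcal S$ consist of the symmetric matrices of half-bandwidth $b$, where $1\le b\le n-1$, and let $M\in\mathcal S$ be positive definite. The elements are the windows of $b+1$ consecutive indices. The overlaps have size $b$, and the mesh is tree-like. By Theorems 3.1 and 4.1(a), *almost every $X$ is assignable if $p\le b$, and almost no $X$ is assignable if $p>b$.*

This threshold is not given by counting parameters. There are $2(b+1)n-b(b+1)$ unknowns and $pn+2n-p$ equations, which for large $n$ would allow $p=2b-1$. For dense matrices, the threshold is $p\le n-1$.

### 4.3 Example 3.

Consider a chain of spatial beam elements with six degrees of freedom per node, full element blocks, and any positive definite mass matrix with this pattern. The elements have size 12, the overlaps have size 6, and the mesh is tree-like. Almost every $X$ is assignable if $p\le11$, and almost none is assignable if $p\ge12$, whatever the length of the chain.

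### 4.4 Example 4.

Consider a rectangular grid in dimension $g\in\{2,3\}$, with tensor-product Lagrange elements of degree $r\in\{1,2\}$ and a diagonal mass matrix. Let every node carry $s$ degrees of freedom. Each element then has $N=s(r+1)^g$ indices.

In lexicographic order, each element after the first shares a face with an earlier one, and a face has $N/(r+1)\ge N/3$ indices. Hence (A1) holds for every $p<N$. On the other hand, color each index by its component and by the grid coordinates of its node modulo $r+1$. This uses $N$ colors and separates neighbors. By Theorems 3.1 and 4.1(b), *almost every $X$ is assignable if and only if $p<N$.* In three-dimensional elasticity, this means $p\le23$ for 8-node bricks and $p\le80$ for 27-node bricks.

## 5 Final remarks

Under (A1) and (A2), symmetry, sparsity, and almost any $p$ measured eigenpairs with distinct eigenvalues place no restriction on the unmeasured spectrum beyond conjugate symmetry. For the band, beam, and rectangular patterns of Section 4, this holds exactly as long as $p$ is smaller than the element size. These results supply an existence theory for the approach of [1], in which unmeasured eigenvalues are controlled and unmeasured eigenvectors are left free.

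Some limitations remain. Algorithm 3.1 is a device for proving existence. It does not seek the nearest update, and we make no claim about its numerical conditioning. Nongeneric data, such as exactly real mode shapes attached to nonreal eigenvalues, are not covered. The fraction $1/3$ in (A1) enters only through the inequality $r\le2k$ in Lemma 3.2, and we do not know whether it can be lowered. We also leave open the case of nondiagonal mass matrices on meshes that are not tree-like.
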